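\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{problem}{Problem}
\newcommand{\R}{\mathbb R}
\newcommand{\F}{\mathbb F}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}
\title{Invisible Diffusion Sources for Stochastic Parabolic Equations\\ with Random Potentials}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper concerns the recovery of a drift-source support and a diffusion-source support in a stochastic parabolic equation from the boundary flux. Li, L\"u, Qian, and Wang proved uniqueness when the potential is the sum of a random function of time and a deterministic function of space. We show that an arbitrarily small, spatially smooth, adapted perturbation of the potential can destroy this uniqueness. We construct such a potential, together with a small space-independent noise coefficient, for which two disjoint diffusion supports almost surely produce the same flux on the whole boundary. In a second example, the drift and diffusion supports can be exchanged. If a large constant absorption is allowed, any two interior configurations become indistinguishable, for suitable coefficients, after sets of arbitrarily small perimeter are added to their diffusion supports. The sets we construct have finite perimeter but infinitely many components, and the potential depends on them. For a prescribed bounded space-independent noise coefficient, including the case of additive noise, the same conclusions hold with probability arbitrarily close to one. Probability one is reached by a feedback noise coefficient that imposes a deterministic bound on the occupation times of the effective input.
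\end{abstract}

\section{Introduction}\label{sec:intro}

An inverse source problem asks which features of a forcing term can be read off from measurements taken at a distance. In a stochastic equation the forcing may act through the drift or through the diffusion. The diffusion part is often the easier one to identify, since It\^o's isometry gives access to the integrand at almost every instant. The present paper shows that, once the potential depends jointly on space and on the noise, a diffusion source can be invisible from the boundary along almost every sample path.

We fix a time $T>0$, a bounded $C^2$ domain $G\subset\R^n$ with $n\ge2$, and a compact set $K\subset G$ with nonempty interior. The complete probability space $(\Omega,\mathcal F,\mathbb P)$ carries a real Brownian motion $W$, and adaptedness refers to its augmented filtration $\{\mathcal F_t\}$. A subscript $\F$ marks spaces of progressively measurable processes, as in \cite{LZ}. We write $|D|$ for the Lebesgue measure of a set $D$ and $\mathcal P_G(D)$ for its perimeter in $G$.

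For measurable sets $D_0,D_1\subset K$, the state equation is
\begin{equation}\label{eq:state}
\begin{cases}
du=(\Delta u+au+\chi_{D_0})\,dt+(bu+\chi_{D_1})\,dW(t)&\text{in }(0,T)\times G,\\
u=0&\text{on }(0,T)\times\partial G,\\
u(0)=u_0&\text{in }G,
\end{cases}
\end{equation}
with known $a\in L^\infty_\F(0,T;L^\infty(G))$, $b\in L^\infty_\F(0,T;W^{1,\infty}(G))$, and $u_0\in H_0^1(G)$. Let $\Gamma\subset\partial G$ be nonempty and relatively open. Li, L\"u, Qian, and Wang \cite[Theorem~3.1]{LLQW} proved that the flux $\partial u/\partial\nu\in L^2_\F(0,T;L^2(\Gamma))$ determines $D_0$ and $D_1$ up to null sets, provided that
\begin{equation}\label{eq:structure}
a(t,x,\omega)=a_0(t,\omega)+c(x),\qquad a_0\in L^\infty_\F(0,T),\quad c\in L^\infty(G).
\end{equation}
Their theorem places no further condition on $b$.

\begin{problem}[Uniqueness for general potentials]\label{prob}
Does the flux determine $(D_0,D_1)$, or at least the diffusion support $D_1$, when \eqref{eq:structure} is dropped?
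\end{problem}

We show that the answer is negative, even if $\Gamma=\partial G$, the coefficients are small and smooth in $x$, and the supports have finite perimeter.

\begin{remark}
Problem~\ref{prob} arises within \cite{LLQW} itself. There the supports are reconstructed from data $g$ by minimizing
\begin{equation}\label{eq:J}
\mathcal J(D_0,D_1)=\frac12\Big\|\frac{\partial u}{\partial\nu}-g\Big\|^2_{L^2_\F(0,T;L^2(\Gamma))}+\beta_0\mathcal P_G(D_0)+\beta_1\mathcal P_G(D_1).
\end{equation}
The existence of minimizers and the shape derivative are obtained without \eqref{eq:structure}, and the computations use a potential that violates it. Sets of finite perimeter form the natural class for \eqref{eq:J}.
\end{remark}

For the deterministic heat equation, the identification of source supports was studied by Hettlich and Rundell \cite{HR} and Ikehata \cite{Ike}. The difficulties that arise when the state is known only at the initial time are discussed in \cite{IY}. In the opposite direction, active cloaking \cite{CDGG} cancels the exterior field of a heat source by additional sources placed on a surrounding surface. Those sources have freely chosen time profiles, which are not available in \eqref{eq:state}.

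For stochastic parabolic equations, the results we know of are positive. L\"u \cite{Lu} used a Carleman estimate to identify a drift source of a special form. Yuan \cite{Yuan} determined two sources from lateral and terminal observations; see also the monograph \cite{LW24}. After \cite{LLQW}, L\"u and Wang \cite{LW26} treated point sources for constant coefficients. Under nondegeneracy and switch-off conditions, they obtained Lipschitz stability for a diffusion strength, compared with logarithmic stability for a drift strength. Two recent counterexamples concern neighboring control problems. Huang and Liu \cite{HL} disproved null controllability by a single drift control, using a space-dependent noise coefficient. Liao, L\"u, and Zhang \cite{LLZ} showed that a time-dependent potential can destroy observability for the wave equation. We have not found an earlier example of an invisible deterministic, time-independent diffusion source.

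Two features make such an example delicate. First, the cancellation must come from the term $aw$, where $w$ is the difference of two states and $a$ is bounded and adapted. But $w$ changes sign at unpredictable times, and the potential has no effect where $w$ vanishes. Second, a single bound on $a$ must serve almost all paths. With positive probability a Brownian path rises steeply and then nearly rests. The source is then essentially switched off, and unique continuation exposes it; see Proposition~\ref{prop:constant}.

We overcome the second obstacle through the choice of $b$. When $b$ is independent of $x$, a change of unknown removes the multiplicative noise and replaces $W$ by an effective input $X$. We construct a small $b$ for which, almost surely, the time spent by $X$ in any interval $U$ is at most $C|U|^{1/2}$, with a deterministic constant $C$. Such an input never rests. For the first obstacle, we store the errors that have to be cancelled and release them at times when $w$ is not small.

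Several ingredients have classical origins. Gluing solutions across accumulating layers and dividing the error by the solution goes back to the counterexamples to unique continuation of Pli\'s \cite{Plis} and Miller \cite{Miller}. Our sign patterns are the Prouhet--Thue--Morse ones \cite{AS}. The storage mechanism uses persistent excitation, as in adaptive control \cite{MN}. The construction of $b$ is in the spirit of pathwise martingale inequalities \cite{ABPST}, and it involves the functional $\int_0^t\sgn(X(t)-X(s))\,ds$, whose Brownian version was studied by Rogers and Walsh \cite{RW}. Stochastic integrals that lack full support or cannot stay nearly constant appear in \cite{BS,Pak}. Paths with bounded local time were obtained by conditioning in \cite{BB}.

Our results can be summarized in four points.
\begin{enumerate}[(i)]
\item We construct arbitrarily small coefficients, smooth in $x$, for which two disjoint diffusion supports give the same flux almost surely. In a second example, the flux does not reveal which of two disjoint sets carries the drift and which carries the noise; see Theorem~\ref{thm:main}(a),(b).
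\item If $a$ may also contain a large negative constant, any two configurations compactly contained in the interior of $K$ can be made indistinguishable by adding sets of arbitrarily small perimeter to their diffusion supports; see Theorem~\ref{thm:main}(c).
\item Perimeter regularization does not separate the configurations in (i). For suitable small coefficients, a continuum of supports share one flux and one perimeter; see Corollary~\ref{cor}.
\item If a bounded space-independent $b$ is prescribed, the conclusions of (i) and (ii) hold with probability arbitrarily close to one; see Theorem~\ref{thm:prescribed}. For constant $b$, probability one is impossible.
\end{enumerate}
In all the examples, the sets we construct are unions of infinitely many balls, and the potential is built for them. We claim no counterexample with Lipschitz diffusion supports or with a potential given in advance.

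Section~\ref{sec:reduction} reduces the problem to a pathwise equation. Section~\ref{sec:main} states the theorems and derives them from two propositions. These are proved in Section~\ref{sec:noise}, which constructs the noise coefficient, and Section~\ref{sec:potential}, which constructs the supports and the potential.

\section{Well-posedness and reduction to a pathwise equation}\label{sec:reduction}

This section removes the multiplicative noise and isolates the property of the resulting input on which the construction rests.

The difference of the states associated with $(D_0,D_1)$ and $(D_0',D_1')$ solves
\begin{equation}\label{eq:w}
\begin{cases}
dw=(\Delta w+aw+f_0)\,dt+(bw+f_1)\,dW(t)&\text{in }(0,T)\times G,\\
w=0&\text{on }(0,T)\times\partial G,\\
w(0)=0&\text{in }G,
\end{cases}
\end{equation}
with $f_i=\chi_{D_i}-\chi_{D_i'}$. In particular, it does not depend on $u_0$. For any $f_0,f_1\in L^2(G)$, this equation has a unique weak solution in $L^2_\F(\Omega;C([0,T];L^2(G)))\cap L^2_\F(0,T;H_0^1(G))$, and the solution depends continuously on $(f_0,f_1)$; see \cite[Theorem~3.24]{LZ}.

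From now on, $b\in L^\infty_\F(0,T)$ is independent of $x$. Given $\lambda\in\R$ and $\eta>0$, define $(X,\sigma)$ by
\begin{equation}\label{eq:X}
dX=\sigma\big(dW+(\lambda-b)\,dt\big),\qquad d\sigma=-b\,dX,\qquad X(0)=0,\quad\sigma(0)=\eta.
\end{equation}
The process $\sigma/\eta$ is a stochastic exponential with bounded coefficients. Hence $\sigma$ is positive and $\max_{[0,T]}\sigma$ has moments of all orders. By Kolmogorov's criterion, $X$ has paths in $C^{1/4}([0,T])$.

\begin{lemma}\label{lem:gauge}
Almost surely, $y=\sigma w$ satisfies
\begin{equation}\label{eq:y}
y(t)=\int_0^t\big[\Delta y+(a-\lambda b)y+\sigma(f_0-\lambda f_1)\big]\,ds+X(t)f_1
\end{equation}
for all $t\in[0,T]$, when tested against functions in $H^2(G)\cap H_0^1(G)$. Almost surely, for every $\tau\le T$, it is the only solution of \eqref{eq:y} in $C([0,\tau];L^2(G))$.
\end{lemma}

\begin{proof}
We have $d\sigma=-b\sigma\,dW-b(\lambda-b)\sigma\,dt$. It\^o's product rule, applied to the weak formulation of \eqref{eq:w}, gives
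\[
d(\sigma w)=(\Delta+a-\lambda b)(\sigma w)\,dt+\sigma(f_0-bf_1)\,dt+\sigma f_1\,dW.
\]
Substituting $\sigma\,dW=dX-(\lambda-b)\sigma\,dt$ yields \eqref{eq:y}. Let $z$ be the difference of two solutions, and let $\Delta_D$ be the Dirichlet Laplacian. Testing against its eigenfunctions gives $z(t)=\int_0^te^{(t-s)\Delta_D}(a-\lambda b)z\,ds$. Gronwall's inequality shows that $z=0$.
\end{proof}

\begin{definition}\label{def:input}
An \emph{input} is a pair $(X,\sigma)\in C^{1/4}([0,T])\times C([0,T])$ with $X(0)=0$ and $\sigma\ge0$. Its \emph{weight} is the continuous nondecreasing function
\[
M(t):=1+\int_0^t\big(|X(s)|+(t-s)^4\sigma(s)\big)\,ds.
\]
For $\kappa>0$, the input is \emph{$\kappa$-exciting on $[0,\tau]$} if
\begin{equation}\label{eq:exc}
\int_{t_1}^{t_2}|X(t)-c|\,dt\ge\kappa(t_2-t_1)^3M(t_2)\qquad\text{for all }0\le t_1<t_2\le\tau\text{ and }c\in\R.
\end{equation}
\end{definition}

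\section{Non-uniqueness of the source supports}\label{sec:main}

This section states the counterexamples and reduces them to a probabilistic and a deterministic proposition. Fix an arbitrary nonempty open set $O\subset K$.

\begin{definition}
Let $\eps>0$ and $k\in\mathbb N$.
\begin{enumerate}[(1)]
\item A \emph{balanced pair of size $\eps$} consists of two disjoint nonempty deterministic sets $A,B\subset O$, each a countable union of disjoint open balls, with $|A|=|B|\le\eps$ and $\mathcal P_G(A)=\mathcal P_G(B)\le\eps$.
\item An \emph{$(\eps,k)$-perturbation} is an adapted random field $\alpha$ that vanishes outside $O$, belongs to $L^\infty(\Omega;C([0,T];C^m(\overline G)))$ for every $m$, and satisfies $\max_t\|\alpha(t)\|_{C^k}\le\eps$ almost surely.
\item Two pairs of supports are \emph{indistinguishable} if, almost surely, the corresponding solutions of \eqref{eq:state} coincide a.e.\ in $G\setminus O$ for all $t\in[0,T]$.
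\end{enumerate}
\end{definition}

The flux depends only on the state near $\partial G$; see \cite[Lemma~2.3]{LLQW}. Indistinguishable pairs therefore have the same flux on all of $(0,T)\times\partial G$.

\begin{theorem}\label{thm:main}
Let $\eps>0$ and $k\in\mathbb N$. For each of the following assertions, there exist a balanced pair $(A,B)$ of size $\eps$, an $(\eps,k)$-perturbation $\alpha$, and a continuous adapted process $b$, independent of $x$ and with $|b|\le\eps$, for which the assertion holds.
\begin{enumerate}[(a)]
\item With $a=\alpha$, the pairs $(D,A)$ and $(D,B)$ are indistinguishable for every measurable $D\subset K$.
\item With $a=\alpha-b$, the pairs $(A,B)$ and $(B,A)$ are indistinguishable.
\item Let measurable sets $D_0,D_1,D_0',D_1'\subset\subset O$ be given in advance. Then $A\cup B$ is disjoint from these four sets and, with $a=\alpha-\Lambda$ for some constant $\Lambda\ge0$, the pairs $(D_0,D_1\cup A)$ and $(D_0',D_1'\cup B)$ are indistinguishable.
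\end{enumerate}
\end{theorem}

\begin{theorem}\label{thm:prescribed}
Let $b\in L^\infty_\F(0,T)$ be prescribed, and let $\eps>0$ and $k\in\mathbb N$. For each of the assertions (a)--(c), there exist a balanced pair of size $\eps$ and an $(\eps,k)$-perturbation for which the assertion holds with this $b$, when ``almost surely'' in the definition of indistinguishability is replaced by ``with probability at least $1-\eps$''.
\end{theorem}

\begin{corollary}\label{cor}
Let $\eps>0$ and $k\in\mathbb N$. There exist coefficients $a=\alpha$ and $b$ as in Theorem~\ref{thm:main}(a), and open sets $A_I\subset O$ indexed by the subsets $I$ of the positive integers, with the following properties. Any two of the sets differ by a set of positive measure. All have the same volume and the same perimeter, both at most $\eps$. For each measurable $D\subset K$, the pairs $(D,A_I)$ are mutually indistinguishable. In particular, $\mathcal J(D,A_I)$ does not depend on $I$, whatever $g$, $\Gamma$, $\beta_0$, and $\beta_1$ are.
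\end{corollary}

\begin{remark}
In each case $a-\alpha$ has the form \eqref{eq:structure}, so the small term $\alpha$ is the only departure from the hypotheses of \cite[Theorem~3.1]{LLQW}. If the two pairs given in Theorem~\ref{thm:main}(c) differ by more than null sets, then $\Lambda$ must tend to infinity as $\eps\to0$. Otherwise, passing to the limit in \eqref{eq:w} along a subsequence would make them indistinguishable for a constant $a$ and $b=0$, contrary to that theorem.
\end{remark}

The first ingredient of the proofs provides exciting inputs.

\begin{proposition}\label{prop:noise}
Let $\lambda\in\R$.
\begin{enumerate}[(1)]
\item For every $\eps>0$, there exist constants $\eta,\kappa>0$ and a continuous adapted process $b$ with $|b|\le\eps$ such that the solution of \eqref{eq:X} is almost surely $\kappa$-exciting on $[0,T]$.
\item For every $b\in L^\infty_\F(0,T)$ and $\eta>0$, the probability that the solution of \eqref{eq:X} is $\kappa$-exciting on $[0,T]$ tends to one as $\kappa\to0$.
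\end{enumerate}
\end{proposition}

The second ingredient hides one fixed source for all exciting inputs, by a potential that does not anticipate the input.

\begin{proposition}\label{prop:path}
Let $K_0\subset O$ be compact, let $g_0,g_1\in L^2(\R^n)$ vanish outside $K_0$, and let $\kappa,\eps>0$ and $k\in\mathbb N$. There exist a balanced pair $(A,B)$ of size $\eps$ in $O\setminus K_0$ and constants $\Lambda\ge0$ and $C_m$, $m\in\mathbb N$, with the following properties.

For every input that is $\kappa$-exciting on an interval $[0,\tau]\subset[0,T]$, there exist $y\in C([0,\tau];L^2(\R^n))$ and $\alpha\in\bigcap_mC([0,\tau];C^m(\R^n))$, both vanishing outside $O$, such that
\begin{equation}\label{eq:path}
y(t)=\int_0^t\big[\Delta y+(\alpha-\Lambda)y+\sigma g_0\big]\,ds+X(t)(g_1+\chi_A-\chi_B)\quad\text{in }\mathcal D'(\R^n),\qquad 0\le t\le\tau.
\end{equation}
Moreover, $\alpha(0)=0$, $\|\alpha(t)\|_{C^m}\le C_m$, and $\|\alpha(t)\|_{C^k}\le\eps$. The function $\alpha(t)$ is independent of $\tau$ and is a measurable function of the restriction of the input to $[0,t]$. If $g_0=g_1=0$, then $\Lambda=0$.
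\end{proposition}

\begin{proof}[Proof of Theorems~\ref{thm:main} and~\ref{thm:prescribed}]
In cases (a), (b), and (c), respectively, take
\[
(\lambda,g_0,g_1)=(0,0,0),\qquad(-1,0,0),\qquad(0,\ \chi_{D_0}-\chi_{D_0'},\ \chi_{D_1}-\chi_{D_1'}).
\]
In case (c), let $K_0$ contain the four given sets. For Theorem~\ref{thm:main}, choose $b,\eta,\kappa$ by Proposition~\ref{prop:noise}(1). For Theorem~\ref{thm:prescribed}, take $\eta=1$ and choose $\kappa$ so that the probability in Proposition~\ref{prop:noise}(2) is at least $1-\eps$. Let $A,B,\Lambda$ be given by Proposition~\ref{prop:path}.

Let $\tau$ be the largest $t\in[0,T]$ such that $(X,\sigma)$ is $\kappa$-exciting on $[0,t]$. It exists by continuity, and $\{\tau\ge t\}\in\mathcal F_t$. Proposition~\ref{prop:path} defines $\alpha$ and $y$ on $[0,\tau]$ for almost every path. Put $\alpha(t)=\alpha(\tau)$ for $t>\tau$. Then $\alpha$ is continuous and adapted, so it is an $(\eps,k)$-perturbation. Set $a=\alpha-\Lambda+\lambda b$.

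Let $w$ be the difference of the two states; in case (b), subtract the state of $(A,B)$ from that of $(B,A)$. In every case,
\[
f_1=g_1+\chi_A-\chi_B,\qquad f_0-\lambda f_1=g_0.
\]
Since $y$ is supported in the compact set $K\subset G$, equation \eqref{eq:path} implies \eqref{eq:y}. By Lemma~\ref{lem:gauge}, $\sigma w=y$ on $[0,\tau]$. Thus $w(t)$ vanishes outside $O$ for $t\le\tau$. Finally, $\mathbb P(\tau=T)$ equals one in the first theorem and is at least $1-\eps$ in the second.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
Take $b,\eta,\kappa$ from Proposition~\ref{prop:noise}(1) with $\lambda=0$. Choose disjoint open balls $O^i\subset O$, $i\ge1$. Apply Proposition~\ref{prop:path} in $O^i$, with $g_0=g_1=0$ and with $(2^{-i}\eps,k+i)$ in place of $(\eps,k)$. This gives $A^i,B^i,\alpha^i,y^i$, and $a=\sum_i\alpha^i$ is an $(\eps,k)$-perturbation. Since $ay^i=\alpha^iy^i$, the solution of \eqref{eq:w} with $f_0=0$ and $f_1=\chi_{A^i}-\chi_{B^i}$ is $y^i/\sigma$, which vanishes outside $O$. Set
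\[
A_I=\bigcup_{i\in I}A^i\cup\bigcup_{i\notin I}B^i.
\]
By linearity and continuity with respect to $f_1$, the pairs $(D,A_I)$ are indistinguishable. The balls constructed in Section~\ref{sub:layers} are isolated from one another, so their volumes and perimeters add. This gives the remaining assertions.
\end{proof}

\begin{remark}
The deterministic input $X(t)=t$, $\sigma=0$ is $\kappa$-exciting on $[0,T]$ for small $\kappa$. Proposition~\ref{prop:path} thus also gives a small deterministic potential $a(t,x)$ for which, with $b=0$, the pairs $(A,D)$ and $(B,D)$ are indistinguishable.
\end{remark}

We close the section by checking that the exceptional event in Theorem~\ref{thm:prescribed} cannot be removed in general. The argument is not used elsewhere. It relies on the following unique continuation property (\cite[Theorem~5.1]{Yam}, in the form of \cite[Lemma~3.2]{LLQW}). If $c$ is bounded and $y\in H^1(t_0,T;L^2(G))\cap L^2(t_0,T;H^2(G))$ solves $y_t=\Delta y+c(t,x)y$ with zero Cauchy data on $(t_0,T)\times\Gamma$, then $y=0$.

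\begin{proposition}\label{prop:constant}
Let $b$ be a constant and $a\in L^\infty_\F(0,T;L^\infty(G))$. Then indistinguishable pairs have the same diffusion support up to a null set.
\end{proposition}

\begin{proof}
Take $\lambda=0$ and $\eta=1$. Then $\sigma=\exp(-bW+b^2t/2)$ and $bX=1-\sigma$, while $X=W$ if $b=0$. Wiener measure has full support. We may therefore choose $\omega_i$, outside any given null set, such that $W(\omega_i)$ is uniformly within distance one of $\pm\min\{i^2t,i\}$, with the minus sign exactly when $b<0$. Put $c_i=b$ if $b\ne0$, and $c_i=1/i$ otherwise. Then $X_i:=c_iX(\omega_i)\to1$ and $\sigma_i:=c_i\sigma(\omega_i)\to0$ in $L^2(0,T)$.

Let $v_i=\partial_tp_i$, where $\partial_tp_i=\Delta_Dp_i+X_if_1$ and $p_i(0)=0$. By maximal $L^2$ regularity, $v_i\to e^{t\Delta_D}f_1$ in $L^2((0,T)\times G)$. Write $a_i=a(\omega_i)$. By Lemma~\ref{lem:gauge}, $z_i:=\sigma_iw(\omega_i)-v_i$ solves
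\[
\partial_tz_i=\Delta_Dz_i+a_iz_i+a_iv_i+\sigma_if_0,\qquad z_i(0)=0.
\]
Hence $z_i$ is bounded in $H^1(0,T;L^2(G))\cap L^2(0,T;H^2(G))$. Along a subsequence, $z_i\to z$ in $L^2$ and $a_i\to\bar a$ weakly-$*$ in $L^\infty$. The function $y=e^{t\Delta_D}f_1+z$ solves $y_t=\Delta y+\bar ay$ and vanishes outside $O$. By unique continuation it vanishes for $t>0$, and so $f_1=y(0)=0$.
\end{proof}

\section{Construction of the noise coefficient}\label{sec:noise}

This section proves Proposition~\ref{prop:noise}. For a solution of \eqref{eq:X}, define the adapted nondecreasing process
\[
L(t):=\sup_U\frac{|\{s\in[0,t]:X(s)\in U\}|}{|U|},
\]
where $U$ runs over the nonempty bounded open intervals.

\begin{lemma}\label{lem:tight}
Fix $\lambda$, $\eta$, and $b_*>0$. As $R\to\infty$, the probability that $L(T)+\max_{[0,T]}\sigma>R$ tends to zero, uniformly over $b\in L^\infty_\F(0,T)$ with $|b|\le b_*$.
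\end{lemma}

\begin{proof}
By Girsanov's theorem, $\widetilde W=W+\int_0^\cdot(\lambda-b)\,ds$ is a Brownian motion on $[0,T]$ under an equivalent measure $\mathbb Q$. Moreover, $\mathbb P(E)\le C\,\mathbb Q(E)^{1/2}$ for every event $E$, uniformly in $b$. It suffices to work under $\mathbb Q$. Since
\[
\log(\sigma(t)/\eta)=-\int_0^tb\,d\widetilde W-\frac12\int_0^tb^2\,ds,
\]
the event $E_r=\{r^{-1}\le\sigma\le r\text{ on }[0,T]\}$ has probability tending to one as $r\to\infty$, uniformly in $b$.

By the Dambis--Dubins--Schwarz theorem, $X(t)=\widehat W(\int_0^t\sigma^2\,ds)$ for a Brownian motion $\widehat W$ on an extension of the probability space \cite[Chapter~V, \S1]{RY}. Let $l^x_t$ be its local time. On $E_r$, the occupation formula gives $L(T)\le r^2\sup_xl^x_{Tr^2}$. This supremum is finite, because Brownian local time is continuous and compactly supported in $x$ \cite[Chapter~VI, \S1]{RY}. Its law does not depend on $b$, and the lemma follows.
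\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:noise}(2)]
Let $l=t_2-t_1$. The process $X$ spends time at most $l/2$ at distance less than $l/(4L(T))$ from $c$. Hence $\int_{t_1}^{t_2}|X-c|\,dt\ge l^2/(8L(T))$. Thus \eqref{eq:exc} holds whenever $8\kappa TL(T)M(T)\le1$, and $L(T)M(T)$ is almost surely finite.
\end{proof}

For part (1), it helps to read $d\sigma=-b\,dX$ as saying that $\sigma$ is the wealth gained by trading $X$. We choose a strategy that gains when $X$ is large and also when $X$ revisits its earlier values. Since $\sigma$ is at the same time the volatility of $X$, too many revisits would force $\sigma$ to blow up.

\begin{proof}[Proof of Proposition~\ref{prop:noise}(1)]
Put $T_1=1+T$ and $\eta=\min\{\eps/2,1/16\}/T_1$. Constants in this proof are deterministic and, unless indicated, depend only on $T$, $\lambda$, and $\eps$.

\smallskip\noindent
\textbf{Step 1. A regularized feedback law.}
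For $\delta\in(0,1)$, let $\rho_\delta=\delta^{-1}\chi_{(-\delta/2,\delta/2)}$. Let $\psi_\delta\in C^2(\R)$ be the even function with $\psi_\delta(0)=0$ and $\psi_\delta''=2\rho_\delta*\rho_\delta$. Then $|\psi_\delta'|\le1$, and $\psi_\delta'(\xi)=\sgn\xi$ for $|\xi|\ge\delta$. For continuous paths $X,\sigma$ and $\xi\in\R$, define
\begin{align*}
\Phi(t,\xi)&=\Big[\Big(1+\int_0^t|\sigma|\,ds\Big)^2+\xi^2+\int_0^t(\xi-X(s))^2\,ds\Big]^{1/2},\\
\Psi(t,\xi)&=\frac1{2T_1}\int_0^t\psi_\delta(\xi-X(s))\,ds.
\end{align*}
Differentiation and the Cauchy--Schwarz inequality give
\begin{equation}\label{eq:PhiPsi}
0\le\Psi\le\tfrac12\Phi,\qquad|\Phi_\xi|\le\sqrt{T_1},\qquad\Phi_{\xi\xi}\le T_1/\Phi,\qquad|\Psi_\xi|\le\tfrac12,\qquad\Psi_{\xi\xi}\ge0.
\end{equation}
We close the system \eqref{eq:X} by the law
\begin{equation}\label{eq:feedback}
b(t)=-\eta\,(\Phi_\xi-\Psi_\xi)(t,X(t)).
\end{equation}
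By \eqref{eq:PhiPsi}, $|b|\le2T_1\eta\le\eps$.

The number $\Phi(t,X(t))$ is the norm of $Z=(1+\int_0^t|\sigma|\,ds,\ X(t),\ X(t)-X(\cdot))$ in $\R^2\times L^2(0,t)$, and $\Phi_\xi(t,X(t))=\langle Z/|Z|,(0,1,1)\rangle$. Since $|Z|\ge1$, this expression is Lipschitz in $(X,\sigma)$ for the supremum norm on $[0,t]$. For fixed $\delta$, so is $\Psi_\xi(t,X(t))$. The closed system therefore has locally Lipschitz coefficients of linear growth. It has a unique strong solution, and $\sigma>0$.

\smallskip\noindent
\textbf{Step 2. A lower bound for the volatility.}
Set
\[
\varphi(t)=\Phi(t,X(t)),\qquad H(t)=\varphi(t)-\Psi(t,X(t)),\qquad N(t)=1+\int_0^t(\sigma+\varphi)\,ds.
\]
Then $\varphi/2\le H\le\varphi$. For $s\le t$, we have $\varphi(s)\le\Phi(t,X(s))\le\varphi(t)+\sqrt{T_1}\,|X(t)-X(s)|$. Integrating in $s$ gives $\int_0^t\varphi\,ds\le(T+T_1)\varphi(t)$, and hence
\begin{equation}\label{eq:N}
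N\le2T_1\varphi.
\end{equation}

At $\xi=X(t)$ we have $\Psi_t=0$ and $0\le\Phi_t\le\sigma$. Apply It\^o's formula to $H$. For the term $\Psi$, this is done by applying it to $\psi_\delta(X(t)-X(s))$ for fixed $s$ and using the stochastic Fubini theorem. By \eqref{eq:feedback}, the $dX$ terms of $H$ and $\sigma/\eta$ agree. Thus $V:=\sigma/\eta-H$ has $C^1$ paths, $V(0)=0$, and
\begin{equation}\label{eq:V}
V'=\tfrac12(\Psi_{\xi\xi}-\Phi_{\xi\xi})\sigma^2-\Phi_t\ge\tfrac12\Psi_{\xi\xi}\sigma^2-\sigma-\frac{T_1\sigma^2}{2\varphi}.
\end{equation}
Here and below, derivatives of $\Phi$ and $\Psi$ are evaluated at $(t,X(t))$.

Whenever $V\le0$, we have $\sigma\le\eta\varphi$, and \eqref{eq:V} gives $V'\ge-2\eta\varphi$. Consequently, $V\ge-2\eta N\ge-N/(8T_1)$ on $[0,T]$. By \eqref{eq:N}, $H\ge N/(4T_1)$. The function $Y:=V+N/(4T_1)$ therefore satisfies
\begin{equation}\label{eq:Y}
\frac N{8T_1}\le Y\le\frac\sigma\eta\le Y+\varphi.
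\end{equation}

\smallskip\noindent
\textbf{Step 3. A deterministic occupation bound.}
Since $Y'\ge V'$, inequalities \eqref{eq:V} and \eqref{eq:Y} give
\[
\Big(-\frac1Y\Big)'\ge\frac{\eta^2}2\Psi_{\xi\xi}-\frac\sigma{Y^2}-T_1\eta^2\Big(\frac\varphi{Y^2}+\frac1\varphi\Big)\ge\frac{\eta^2}2\Psi_{\xi\xi}-C\frac{N'}{N^2}.
\]
The last step uses $1/Y\le8T_1/N$ and $1/\varphi\le4T_1^2\varphi/N^2$. Integrating over $(t_1,T)$ and using $Y(T)>0$, we obtain
\[
\int_{t_1}^T\Psi_{\xi\xi}\,dt\le\frac C{N(t_1)}.
\]
Let $\mu$ be the image under $X$ of Lebesgue measure on $(t_1,T)$. Then
\[
\|\rho_\delta*\mu\|_{L^2(\R)}^2=\int_{t_1}^T\!\int_{t_1}^t\psi_\delta''(X(t)-X(s))\,ds\,dt\le2T_1\int_{t_1}^T\Psi_{\xi\xi}\,dt.
\]
For an interval $U$, the mass $\mu(U)$ is at most the integral of $\rho_\delta*\mu$ over the $\delta/2$-neighborhood of $U$. By the Cauchy--Schwarz inequality, almost surely, for all $t_1$ and all bounded open intervals $U$,
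\begin{equation}\label{eq:occ}
\big|\{t\in(t_1,T):X(t)\in U\}\big|^2\le C_0\,\frac{|U|+\delta}{N(t_1)}.
\end{equation}
The constant $C_0$ does not depend on $\delta$.

\smallskip\noindent
\textbf{Step 4. Removal of the regularization.}
Let $(X,\sigma,b)$ and $(\tilde X,\tilde\sigma,\tilde b)$ correspond to $\delta$ and $\tilde\delta\le\delta$. Put $e(t)=\max_{[0,t]}(|X-\tilde X|+|\sigma-\tilde\sigma|)$. If $s\le t$ and $|X(t)-X(s)|\ge2e(t)+\delta$, then
\[
\psi_\delta'(X(t)-X(s))=\psi_{\tilde\delta}'(\tilde X(t)-\tilde X(s)).
\]
The remaining $s\in[0,t]$ form a set of measure at most $2(2e(t)+\delta)L(t)$, where $L$ is associated with $X$. Together with the Lipschitz property of $\Phi_\xi$, this yields
\begin{equation}\label{eq:bdiff}
|b(t)-\tilde b(t)|\le C(1+L(t))(e(t)+\delta).
\end{equation}
Let $\tau_R=T\wedge\inf\{t:L(t)+\max_{[0,t]}\sigma>R\}$. Every coefficient in \eqref{eq:X} is $\sigma$ times a polynomial in $b$. Before the stopping time $\tau_R$, the coefficients of the two systems thus differ by at most $C_R(e+\delta)$. The inequalities of Doob and Gronwall give $\mathbb E\,e(\tau_R)^2\le C_R\delta^2$.

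By Lemma~\ref{lem:tight} and \eqref{eq:bdiff}, the triples $(X,\sigma,b)$ are Cauchy in probability in $C([0,T];\R^3)$ as $\delta\to0$. Denote the limit again by $(X,\sigma,b)$. It is continuous and adapted, it solves \eqref{eq:X}, and $|b|\le\eps$. Along a subsequence the convergence is almost surely uniform, and $N$ converges as well. Since $U$ is open, Fatou's lemma shows that the limit satisfies \eqref{eq:occ} with $\delta=0$.

\smallskip\noindent
\textbf{Step 5. Excitation.}
For $s<t_2$, apply \eqref{eq:occ} from time $s$ to the interval centered at $c$ of length $N(s)(t_2-s)^2/(4C_0)$. The process spends at least half of $(s,t_2)$ outside this interval, so
\begin{equation}\label{eq:preexc}
\int_s^{t_2}|X-c|\,dt\ge\frac{(t_2-s)^3N(s)}{16C_0}.
\end{equation}
Fix $t_1<t_2$, and write $l=t_2-t_1$ and $\mathcal I=\int_{t_1}^{t_2}|X-c|\,dt$. For $s\in[0,t_2)$, use \eqref{eq:preexc} with $\max\{s,t_1\}$ in place of $s$. Since $N$ is increasing and $\min\{l,t_2-s\}\ge l(t_2-s)/T$, we get $(t_2-s)^3N(s)\le Cl^{-3}\mathcal I$. Integration by parts then gives
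\[
\int_0^{t_2}(t_2-s)^4\sigma(s)\,ds\le4\int_0^{t_2}(t_2-s)^3N(s)\,ds\le Cl^{-3}\mathcal I.
\]
Let $t_*$ be the midpoint of $(t_1,t_2)$. Comparing $X$ with $c$ on both halves gives $\int_{t_*}^{t_2}|X|\,dt\le\mathcal I+\int_{t_1}^{t_*}|X|\,dt$. As $|X|\le\varphi$, inequality \eqref{eq:preexc} with $s=t_*$ yields
\[
1+\int_0^{t_2}|X|\,dt\le2N(t_*)+\mathcal I\le Cl^{-3}\mathcal I.
\]
Hence $M(t_2)\le Cl^{-3}\mathcal I$, which is \eqref{eq:exc} with a deterministic $\kappa$.
\end{proof}

\section{Construction of the supports and the potential}\label{sec:potential}

This section proves Proposition~\ref{prop:path}. It involves no probability, and it has three parts.
\begin{enumerate}
\item We place clusters of small balls in layers that accumulate at $\partial O$. The field of a layer is very small on the other layers, while excitation keeps it large, on average, in its own balls.
\item We cut off the field of each layer inside the next one. The cutoff error is replaced by a source that acts only where and when the local field is large, and the remaining discrepancy is passed outward.
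\item We sum over the layers and divide the replacement sources by the solution.
\end{enumerate}

Fix an input that is $\kappa$-exciting on $[0,\tau]$. Set
\[
\ell_j=8^{-j},\qquad h_j=\ell_j^{\,n+5},\qquad r_j=h_j^{\,n+1}.
\]
The layers are indexed by $j\ge J$, where $J\ge1$ will be taken large. Put $\Lambda=0$ if $g_0=g_1=0$, and $\Lambda=1/\ell_J$ otherwise.

Constants may depend on $n,T,O,K_0,g_0,g_1,\kappa$, and on the order of the derivatives involved. They never depend on $j$, $J$, $t$, $\tau$, or the input. An inequality written with $\lesssim\ell_j^\infty$ means that it holds with $\le C_p\ell_j^p$ for every $p\in\mathbb N$.

\subsection{Layers and source supports}\label{sub:layers}

We may assume that $K_0$ is nonempty. Let $d(x)=\dist(x,\R^n\setminus O)$ and $d_0=\min_{K_0}d$, and require $5\ell_J\le d_0$. For $j\ge J$, let $\mathcal Q_j$ be the nonempty family of closed cubes of the grid $h_j\mathbb Z^n$ that meet $\{\ell_j\le d\le2\ell_j\}$. Let $O_j$ be their union. Since $\sqrt n\,h_j\le\ell_j/2$, we have $\ell_j/2\le d\le5\ell_j/2$ on $O_j$. It follows that
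\begin{equation}\label{eq:sep}
\dist(O_i,O_j)\ge\ell_{j+1}\quad(i\ne j),\qquad\dist(K_0,O_j)\ge d_0/2.
\end{equation}

For $j\ge J-1$, let $\zeta_j\in C_c^\infty(O)$ be a mollification of the characteristic function of $\{d\ge3\ell_{j+1}/2\}$ with radius $\ell_{j+1}/4$. Then $|\partial^\gamma\zeta_j|\le C\ell_j^{-|\gamma|}$, and $\supp\nabla\zeta_j$ lies in the interior of $O_{j+1}$. Moreover, $\zeta_j=1$ near $K_0$ and near $O_i$ for $i\le j$, while $\zeta_j=0$ near $O_i$ for $i\ge j+2$.

Write $\mathbb B(x,r)$ for an open ball, $x_Q$ for the center of a cube $Q$, and $\mathsf T_s$ for translation by $s$ along the first coordinate axis. For $Q\in\mathcal Q_j$, define
\[
F_Q=\prod_{i=0}^{j-1}\big(1-\mathsf T_{3\cdot2^ir_j}\big)\chi_{\mathbb B(x_Q,r_j)},\qquad F_j=\sum_{Q\in\mathcal Q_j}F_Q.
\]
The function $F_Q$ is a signed sum of the characteristic functions of $2^j$ balls of radius $r_j$. These balls have disjoint closures and lie in the interior of $Q$. Half of them carry each sign, and $F_Q=1$ on $\mathbb B(x_Q,r_j)$. Being a $j$-fold finite difference, $F_Q$ is orthogonal to all polynomials of degree less than $j$.

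Let $A$ and $B$ be the unions, over all $j\ge J$, of the balls with positive and negative sign, respectively. Thus $\chi_A-\chi_B=\sum_{j\ge J}F_j$. Each closed ball has a neighborhood that meets no other ball. By locality and countable subadditivity, the perimeter of any union of these balls is the sum of their perimeters. Layer $j$ contains at most $2^j|O|h_j^{-n}$ balls. Since $n\ge2$, their total perimeter is at most
\[
C2^jh_j^{-n}r_j^{n-1}=C2^jh_j^{\,n^2-n-1}\le C\ell_j.
\]
Their total volume obeys the same bound. For large $J$, the pair $(A,B)$ is therefore balanced of size $\eps$ and lies in $O\setminus K_0$. Also, $\sum_j\|F_j\|_{L^2}<\infty$.

\subsection{Estimates for the free fields}

Let $S(t)=e^{t(\Delta-\Lambda)}$ on $\R^n$, with convolution kernel $P(t,x)$. Uniformly in $\Lambda\ge0$, for $i=0,1$ and every spatial multi-index $\gamma$,
\begin{equation}\label{eq:kernel}
|\partial_t^i\partial^\gamma P(t,x)|\le Ct^{-(n+|\gamma|)/2-i}e^{-\Lambda t/2}e^{-|x|^2/(8t)}\le C|x|^{-n-2i-|\gamma|}.
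\end{equation}
For $g\in L^2(\R^n)$, define
\[
\mathcal Vg(t)=X(t)S(t)g+\int_0^t\big(X(s)-X(t)\big)S'(t-s)g\,ds.
\]
Since $\|S'(t)\|_{L^2\to L^2}\le1/t$, we have $\|\mathcal Vg(t)\|_{L^2}\le C\|X\|_{C^{1/8}}\|g\|_{L^2}$. Furthermore, $\mathcal Vg\in C([0,T];L^2(\R^n))$ and
\begin{equation}\label{eq:Veq}
\mathcal Vg(t)=\int_0^t(\Delta-\Lambda)\mathcal Vg\,ds+X(t)g\quad\text{in }\mathcal D'(\R^n).
\end{equation}
For smooth $X$, this is Duhamel's formula after an integration by parts. The general case follows by approximation in $C^{1/8}$. On any open set where $g$ is constant, the definition reduces to
\begin{equation}\label{eq:Vloc}
\mathcal Vg(t,x)=X(t)g(x)+\int_0^tX(s)\,\big(\partial_tP(t-s)*g\big)(x)\,ds.
\end{equation}
There $\mathcal Vg$ is smooth in $x$, with derivatives continuous in $(t,x)$. Set
\[
v_j=\mathcal VF_j\quad(j\ge J),\qquad y_{J-1}(t)=\mathcal Vg_1(t)+\int_0^t\sigma(s)S(t-s)g_0\,ds.
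\]
Finally, fix a nonnegative $\phi\in C_c^\infty(\mathbb B(0,1/2))$ with integral one that is positive on $\overline{\mathbb B(0,1/4)}$. For $Q\in\mathcal Q_j$, put $\phi_Q(x)=r_j^{-n}\phi((x-x_Q)/r_j)$.

\begin{lemma}\label{lem:free}
Let $j\ge J$, $Q\in\mathcal Q_j$, and $t\in[0,\tau]$.
\begin{enumerate}[(1)]
\item If $\dist(x,O_j)\ge\ell_{j+1}$, then $|\partial^\gamma v_j(t,x)|\lesssim\ell_j^\infty M(t)$. If $x\in O_J$, then $|\partial^\gamma y_{J-1}(t,x)|\lesssim\ell_J^\infty M(t)$.
\item If $x\in\mathbb B(x_Q,r_j/2)$, then $|\partial^\gamma(v_j(t,x)-X(t))|\le Cr_j^{-2-|\gamma|}M(t)$.
\item If $J$ is large enough, then for every interval $[t_1,t_2]\subset[0,\tau]$ of length $h_j$,
\[
\int_{t_1}^{t_2}\!\int\phi_Q|v_j|\,dx\,dt\ge3h_jr_j^3M(t_2).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(1) Let $p\le j$. On each cube of $\mathcal Q_j$, subtract from $\xi\mapsto\partial_t\partial^\gamma P(t,x-\xi)$ its Taylor polynomial of degree $p-1$ at the center. The vanishing moments and \eqref{eq:kernel} give
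\[
|(\partial_t\partial^\gamma P(t)*F_j)(x)|\le C_p|O|\,h_j^p\,\ell_j^{-n-2-|\gamma|-p}\le C_p\ell_j^{\,p-n-2-|\gamma|}.
\]
For the finitely many $j<p$, the same bound holds with a larger $C_p$, directly by \eqref{eq:kernel}. The first claim now follows from \eqref{eq:Vloc}.

For the second claim, we may assume $\Lambda=1/\ell_J$. Since $e^{-\Lambda t/2}\le C_p(\ell_J/t)^p$, the first inequality in \eqref{eq:kernel} gives $|\partial_t^i\partial^\gamma P(t,x)|\lesssim\ell_J^\infty t^4$ for $|x|\ge d_0/2$. Now use \eqref{eq:sep}, \eqref{eq:Vloc}, and the definition of $M$.

(2) We have $\partial_tP(t)*F_j=-\Lambda e^{-\Lambda t}+\partial_tP(t)*(F_j-1)$. The bounded function $F_j-1$ vanishes on $\mathbb B(x_Q,r_j)$, and $\Lambda\le r_j^{-2}$. Integrate \eqref{eq:kernel} over $\{|x|\ge r_j/2\}$ and apply \eqref{eq:Vloc}.

(3) Let $\tilde\phi(x)=(2/r_j)^n\phi(2(x-x_Q)/r_j)$. This function has integral one and is supported in $\mathbb B(x_Q,r_j/4)$. Thus $|\tilde\phi|+r_j^2|(\Delta-\Lambda)\tilde\phi|\le C\phi_Q$. Testing \eqref{eq:Veq} against $\tilde\phi$ shows that, for some constant $c$ and all $t\in[t_1,t_2]$,
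\[
X(t)-c=\int v_j(t)\tilde\phi\,dx-\int_{t_1}^t\!\int v_j\,(\Delta-\Lambda)\tilde\phi\,dx\,ds.
\]
By \eqref{eq:exc},
\[
\kappa h_j^3M(t_2)\le Cr_j^{-2}\int_{t_1}^{t_2}\!\int\phi_Q|v_j|\,dx\,dt.
\]
Since $r_j\le h_j^3$, the assertion holds as soon as $3Ch_J\le\kappa$.
\end{proof}

\subsection{Absorption of the cutoff errors}

From now on, $J$ is so large that Lemma~\ref{lem:free}(3) holds. Choose $\vartheta\in C^\infty(\R)$ with $0\le\vartheta(s)\le|s|$, such that $\vartheta(s)=0$ for $|s|\le1$ and $\vartheta(s)=|s|$ for $|s|\ge2$. For $Q\in\mathcal Q_j$, put
\[
s_j=\frac{v_j}{r_j^3M},\qquad\pi_Q=h_j^{-1}\phi_Q\,\vartheta(s_j),\qquad\theta_Q(t)=\int\pi_Q(t,x)\,dx\ge0.
\]
Because $\vartheta(s)\ge|s|-2$ and $M$ is nondecreasing, Lemma~\ref{lem:free}(3) shows that the integral of $\theta_Q$ over any subinterval of $[0,\tau]$ of length $h_j$ is at least one. Therefore
\begin{equation}\label{eq:decay}
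\exp\Big(-\int_s^t\theta_Q\Big)\le e^{1-(t-s)/h_j},\qquad0\le s\le t\le\tau.
\end{equation}

Starting from $y_{J-1}$, define successively, for $j\ge J$,
\begin{equation}\label{eq:rec}
\begin{aligned}
&R_j=-2\nabla\zeta_{j-1}\cdot\nabla y_{j-1}-y_{j-1}\Delta\zeta_{j-1},\\
&m_Q'+\theta_Qm_Q=\int_QR_j\,dx,\qquad m_Q(0)=0\qquad(Q\in\mathcal Q_j),\\
&E_j=\sum_{Q\in\mathcal Q_j}m_Q\pi_Q,\qquad z_j(t)=\int_0^tS(t-s)(E_j-R_j)(s)\,ds,\qquad y_j=v_j+z_j.
\end{aligned}
\end{equation}
By induction, $R_j$, $E_j$, and $z_j$ are continuous in $t$ with values in every $C^m(\R^n)$. The first two are supported in $O_j$. The number $m_Q(t)$ is the part of the cutoff error that $Q$ has received and has not yet released through $E_j$.

\begin{lemma}\label{lem:abs}
For every $m\in\mathbb N$, $j\ge J$, $Q\in\mathcal Q_j$, and $t\in[0,\tau]$,
\[
|m_Q(t)|+\|R_j(t)\|_{C^m}+\int_0^t\|E_j(s)\|_{C^m}\,ds+\|z_j(t)\|_{C^m}+\|z_j(t)\|_{L^2}\lesssim\ell_j^\infty M(t).
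\]
\end{lemma}

\begin{proof}
Set $\delta_j=\max_{t\le\tau}\|R_j(t)\|_{L^\infty}/M(t)$.

\smallskip\noindent
\textbf{Step 1. The stored mass.}
Solving the equation for $m_Q$ gives
\[
m_Q(t)=\int_0^t\exp\Big(-\int_s^t\theta_Q\Big)\int_QR_j(s,x)\,dx\,ds.
\]
We apply \eqref{eq:decay} to obtain the first of the following bounds, and Fubini's theorem to obtain the second:
\begin{equation}\label{eq:m}
|m_Q(t)|\le Ch_j|Q|\,\delta_jM(t),\qquad\int_0^t\theta_Q|m_Q|\,ds\le\int_0^t\!\int_Q|R_j|\,dx\,ds\le T|Q|\,\delta_jM(t).
\end{equation}
Note that $\int_Q|E_j|\,dx=\theta_Q|m_Q|$ and $\int_Q(E_j-R_j)\,dx=-m_Q'$.

\smallskip\noindent
\textbf{Step 2. The field on the next layer.}
Let $\dist(x,O_j)\ge\ell_{j+1}$. The contribution of $Q$ to $\partial^\gamma z_j(t,x)$ is
\begin{align*}
&\int_0^t\!\int_Q\big[\partial^\gamma P(t-s,x-\xi)-\partial^\gamma P(t-s,x-x_Q)\big](E_j-R_j)(s,\xi)\,d\xi\,ds\\
&\qquad-\int_0^t\partial_t\partial^\gamma P(t-s,x-x_Q)\,m_Q(s)\,ds.
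\end{align*}
The second line comes from an integration by parts in $s$. There are no boundary terms, since $m_Q(0)=0$ and $\partial^\gamma P(0+,x-x_Q)=0$. Apply \eqref{eq:kernel} and \eqref{eq:m}, and use $\sum_Q|Q|\le|O|$. This gives
\begin{equation}\label{eq:far}
|\partial^\gamma z_j(t,x)|\le Ch_j\,\ell_j^{-n-2-|\gamma|}\,\delta_jM(t).
\end{equation}

\smallskip\noindent
\textbf{Step 3. Decay of the errors.}
Recall that $h_j\ell_j^{-n-4}=\ell_j$. By \eqref{eq:sep}, \eqref{eq:far}, and Lemma~\ref{lem:free}(1), for every $p$,
\[
\delta_J\le C_p\ell_J^p,\qquad\delta_{j+1}\le C\ell_j\delta_j+C_p\ell_j^p.
\]
The numbers $q_j=\delta_j\ell_j^{-p}$ thus satisfy $q_J\le C_p$ and $q_{j+1}\le8^pC\ell_jq_j+8^pC_p$. The factor $8^pC\ell_j$ is bounded, and it exceeds $1/2$ for at most a number of indices that does not depend on $J$. Hence $q_j$ is bounded uniformly in $j$ and $J$; that is, $\delta_j\lesssim\ell_j^\infty$.

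The bound for $m_Q$ now follows from \eqref{eq:m}. The bound for $\|R_j\|_{C^m}$ follows from \eqref{eq:far} and Lemma~\ref{lem:free}(1), applied to the preceding layer or, when $j=J$, to $y_{J-1}$.

\smallskip\noindent
\textbf{Step 4. The remaining terms.}
All derivatives of $\vartheta$ of positive order are bounded. By Lemma~\ref{lem:free}(2), there is an exponent $c_m$ such that
\[
\|\pi_Q(t)\|_{C^m}\le C\ell_j^{-c_m}\big(1+|X(t)|/M(t)\big).
\]
The functions $\pi_Q$ have disjoint supports, so $\|E_j(t)\|_{C^m}\lesssim\ell_j^\infty(M(t)+|X(t)|)$. Since $\int_0^t(M+|X|)\,ds\le(1+T)M(t)$, the bound for $E_j$ follows. Finally, $S(t)$ is a contraction on $C^m$ and on $L^2$, and $E_j-R_j$ is supported in the bounded set $O$. This gives the bounds for $z_j$.
\end{proof}

\subsection{Proof of the pathwise result}

\begin{proof}[Proof of Proposition~\ref{prop:path}]
\textbf{Step 1. The solution.}
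Define
\[
y=\sum_{j\ge J-1}\zeta_jy_j.
\]
The series converges in $C([0,\tau];L^2(\R^n))$, by Lemma~\ref{lem:abs} and because $\sum_j\|F_j\|_{L^2}<\infty$. Its sum vanishes outside $O$. By \eqref{eq:Veq}, \eqref{eq:rec}, and the properties of the cutoffs,
\begin{align*}
\zeta_{J-1}y_{J-1}(t)&=\int_0^t\big[(\Delta-\Lambda)(\zeta_{J-1}y_{J-1})+\sigma g_0+R_J\big]\,ds+X(t)g_1,\\
\zeta_jy_j(t)&=\int_0^t\big[(\Delta-\Lambda)(\zeta_jy_j)+E_j-R_j+R_{j+1}\big]\,ds+X(t)F_j\qquad(j\ge J).
\end{align*}
The cutoff errors telescope and tend to zero. Therefore
\begin{equation}\label{eq:sum}
y(t)=\int_0^t\Big[(\Delta-\Lambda)y+\sigma g_0+\sum_{j\ge J}E_j\Big]\,ds+X(t)(g_1+\chi_A-\chi_B).
\end{equation}

\smallskip\noindent
\textbf{Step 2. The potential.}
On $O_j$ we have
\[
y-v_j=z_j+\zeta_{j-1}y_{j-1}+\sum_{i>j}(v_i+z_i).
\]
By \eqref{eq:sep}, Lemma~\ref{lem:free}(1), and Lemma~\ref{lem:abs}, the function $e_j:=(y-v_j)/(r_j^3M)$ satisfies $|\partial^\gamma e_j|\lesssim\ell_j^\infty$ on $O_j$. Take $J$ so large that $|e_j|\le1/2$ there for all $j\ge J$.

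Let $\Theta(s,e)=\vartheta(s)/(s+e)$ for $|s|\ge1$, and $\Theta(s,e)=0$ for $|s|<1$. This function is smooth on $\R\times[-1/2,1/2]$, and it is bounded there together with all its derivatives. Define
\[
\alpha=\sum_{j\ge J}\alpha_j,\qquad\alpha_j=\sum_{Q\in\mathcal Q_j}\frac{m_Q\,\phi_Q}{h_jr_j^3M}\,\Theta(s_j,e_j).
\]
Since $y=r_j^3M(s_j+e_j)$ on $O_j$, we have $\alpha_jy=E_j$.

When $\Theta(s_j,e_j)$ is differentiated in $x$, only derivatives of $s_j$ of positive order occur as factors. By Lemma~\ref{lem:free}(2), these are bounded on $\supp\phi_Q$ by fixed negative powers of $\ell_j$, regardless of the size of $X(t)$. Since $|m_Q|/M\lesssim\ell_j^\infty$, we conclude that $\|\alpha_j(t)\|_{C^m}\lesssim\ell_j^\infty$. The series for $\alpha$ thus converges in $C([0,\tau];C^m(\R^n))$ for every $m$. Its sum vanishes outside $O$ and satisfies
\[
\|\alpha(t)\|_{C^m}\le C_m\ell_J.
\]
For large $J$ this gives $\|\alpha(t)\|_{C^k}\le\eps$, and \eqref{eq:sum} becomes \eqref{eq:path}.

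\smallskip\noindent
\textbf{Step 3. Dependence on the input.}
The conditions imposed on $J$ involve neither $\tau$ nor the input. The same is therefore true of $A$, $B$, and $\Lambda$. At time $t$, each function constructed above is obtained from the input on $[0,t]$ by Lebesgue integrals, spatial derivatives, continuous operations, and countable sums. Hence $\alpha(t)$ is a measurable function of that restriction and does not depend on $\tau$. Finally, $\alpha(0)=0$ because $m_Q(0)=0$.
\end{proof}

\end{document}
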